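\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{The Trade-off Between Rate, Memory and Delay\\
for Memoryless Sources over Large Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, for every memoryless source over a large alphabet, how well it can be compressed without error when the decoder has little memory and does not know in advance which characters are frequent. Let $\sigma$ be the alphabet size, let $\sigma^{\gamma}\le m\le\sigma^{1-\gamma}$ for a constant $\gamma>0$, and let the encoder look $d$ characters ahead. We give an explicit function $H_{m,d}(P)$ of the distribution $P$. For any constant $\eps>0$, no decoder with $(1-\eps)m\log(\sigma/m)$ bits of memory achieves a rate below $H_{m,d}(P)-o(1)$. With $(1+\eps)m\log(\sigma/m)$ bits, and an encoder of unrestricted memory, one universal coder achieves $H_{m,d}(P)+1/(d+1)+o(1)$. If the encoder's memory is bounded in the same way, the limit is $H_{m,0}(P)$ however large the delay. A randomized adaptive prefix coder comes within $1+o(1)$ bits per character of this limit, in expectation, on every sufficiently long string. We do not bound running time.
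\end{abstract}

\section{Introduction}\label{sec:intro}

This paper asks what a given amount of memory is worth in compression when the alphabet is too large for the coder to store a full model. Word-based text compression on a small device is the standard example.

Let $s$ be a string of $n$ characters over an alphabet of size $\sigma$, and let $H(s)$ be its zeroth-order entropy. With a counter for every character, adaptive prefix coding can encode $s$ in $(H(s)+1)n+o(n)$ bits~\cite{Gag07,GN09}. Gagie and Manzini~\cite{GM07} showed that about $\sigma^{1/\lambda}$ bits of memory are necessary and sufficient to guarantee about $\lambda H(s)$ bits per character in one pass. Their lower bound applies to encoders and to decoders (see also~\cite{Gag09}). Gagie, Karpinski and Nekrich~\cite{GKN09} obtained $\lambda H(s)+O(1)$ bits per character with a fast prefix code, which is instantaneously decodable. They partition the alphabet into frequent and infrequent characters, and use a sliding window to decide which are which. Finite-state universal coding of binary strings~\cite{RF00} and the cost of delay for a known source~\cite{SMFZ14} have also been studied.

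The factor $\lambda$ is forced by the worst distribution, and can say little about others. Under Zipf's law, $p_i\propto1/i$, the entropy exceeds $\frac12\log\sigma$, so with $\lambda=2$ it promises no compression. The earlier bounds also leave open whether partitions and windows are the best use of memory, and what instantaneous decoding costs when memory is scarce.

We answer these questions for every memoryless source. Consider the following use of memory. The decoder keeps the $h$ most frequent characters permanently. It keeps any other character from one occurrence to the next exactly when the two are at most $w$ positions apart. An encoder that looks $d\ge w$ characters ahead can tell it when to do so. Charge $\log(1/p_i)$ bits for an occurrence of a kept character of probability $p_i$. Charge $\log(\sigma/r)$ bits for every other occurrence, where $r$ is the total probability of such occurrences. Let $H_{m,d}(P)$ be the least average charge over the choices of $h$ and $w\le d$ that keep at most $m$ characters on average. Section~\ref{sec:prelim} gives the formula.

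Our main result is that this is the optimal rate among \emph{all} error-free coders, whatever they store. Let $\sigma^\gamma\le m\le\sigma^{1-\gamma}$ and $L=\log(\sigma/m)$.
\begin{itemize}
\item With delay $d$ and $m(L-4\log\log\sigma)$ bits of decoder memory, the rate is at least $H_{m,d}(P)-o(1)$. This holds even for a coder that knows $P$ up to a renaming of the characters (Theorem~\ref{thm:dec}).
\item With delay $d$ and $(1+\eps)mL$ bits of decoder memory, a coder that knows nothing about $P$ has asymptotic rate at most $H_{m,d}(P)+1/(d+1)+o(1)$. Its encoder may use more memory (Theorem~\ref{thm:look}).
\item If the encoder has only $m(L-4\log\log\sigma)$ bits, the rate is at least $H_{m,0}(P)-o(1)$ for every delay and every decoder (Theorem~\ref{thm:enc}).
\item Let $P_s$ be the distribution of characters in an arbitrary string $s$. With $mL+O(m\log\log\sigma)$ bits on each side, a randomized adaptive prefix coder encodes $s$ in $(H_{m,0}(P_s)+1+o(1))n+O(m\log^3\sigma)$ expected bits (Theorem~\ref{thm:prefix}).
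\end{itemize}
The upper and lower bounds agree in the leading constant of the memory. We count the memory carried from one character to the next, and unlike~\cite{GKN09} we make no claim about time.

For $m\ge\sigma^{1/\lambda}$ we have $H_{m,0}(P)\le\lambda H(P)+0.54$, and the left side can be much smaller. For Zipf's law and $\lambda=2$ it is $(5/8+o(1))\log\sigma$. Delay also matters far more than it does with ample memory, where a prefix code loses at most one bit per character. Suppose the source is uniform on $2m$ unknown characters and the decoder has $mL$ bits. The optimal redundancy is then about $0.5L$ bits per character with instantaneous decoding, and about $0.187L$ with unlimited delay. Corollary~\ref{cor:uniform} gives the whole curve.

Several ingredients come from earlier work. In paging, keeping the most probable pages is the rule of Aho, Denning and Ullman~\cite{ADU71}. Keeping the pages needed soonest is the rule of Belady~\cite{Bel66}, analysed for random requests by Knuth~\cite{Knu85}. Combinations with limited lookahead appear in~\cite{HHN18}. Our prefix coder uses Misra--Gries counters~\cite{MG82} with random admission, as in~\cite{EV03,BEFK16}. Its analysis counts the moments at which a sampled item would survive to the end, an idea from low-memory online learning~\cite{PZ23,PR23}. Comparison with a method that knows $P$ up to renaming follows~\cite{OS15}.

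The main new step is the lower bound. Earlier proofs~\cite{GM07} recover a block of text from a memory state and the bits spent on the block. We use that inequality together with a second one, which says that the rate also pays for predicting the first character beyond the encoder's lookahead. The decoder's memory must be divided between these two tasks, and a weighted sum of the two inequalities is tight.

Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:adaptive} describes the two coders, Section~\ref{sec:analysis} bounds their encoding lengths, and Section~\ref{sec:lower} proves the lower bounds.

\section{Preliminaries}\label{sec:prelim}

Logarithms are binary, and terms with a zero coefficient are zero. We fix constants $\gamma,\eps\in(0,1)$, assume that $\sigma$ is sufficiently large and that $m$ is an integer with $\sigma^\gamma\le m\le\sigma^{1-\gamma}$, and put $L=\log(\sigma/m)=\Theta(\log\sigma)$. Asymptotic notation refers to $\sigma\to\infty$. It may depend on $\gamma$ and $\eps$, but is uniform in everything else.

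A decoder works in steps. In step $t$ it starts in state $S_{t-1}$, reads a possibly empty string of bits $Z_t$, outputs $s[t]$ and enters state $S_t$. It finds the end of $Z_t$ itself, so the strings it can read in a given step and state form a prefix-free set. The coder has \emph{delay} $d\in\{0,1,\dots,\infty\}$ if $Z_1,\dots,Z_t$ depend on $s$ only through $s[1..\min(t+d,n)]$. Delay $0$ is adaptive prefix coding, and delay $\infty$ allows any one-pass decoder.

In step $t$ a \emph{one-pass encoder} reads $s[t]$, writes a possibly empty string and changes state. A machine uses $M$ bits of memory if it has at most $2^M$ states between steps. Every string must be decoded correctly, for every outcome of any random choices. In the lower bounds both machines may depend freely on $t$, $n$, $P$ and shared random bits. Our own decoders are deterministic and use $n$ only to stop.

Let $P$ have probabilities $p_1\ge\dots\ge p_\sigma$. For integers $0\le h<\sigma$ and $w\ge0$, put
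\[
x_i=\begin{cases}0&i\le h,\\(1-p_i)^w&i>h,\end{cases}
\qquad z_i=1-(1+wp_i)x_i,\qquad r=\sum_ip_ix_i .
\]
Under the rule from the introduction, $x_i$ is the probability that character $i$ is not in memory when it occurs. Also, $z_i$ is the probability that it is in memory at a given time, since for $i>h$
\begin{equation}\label{eq:z}
z_i=\sum_{j=1}^w j\,p_i^2(1-p_i)^{j-1}=\Pr[\mathrm{Bin}(w+1,p_i)\ge2]\le(wp_i)^2 .
\end{equation}
Define
\begin{gather*}
F(h,w)=\sum_ip_i(1-x_i)\log\frac1{p_i}+r\log\frac\sigma r,
\qquad \mu(h,w)=\sum_iz_i,\\
H_{m,d}(P)=\inf\{F(h,w): w\le d,\ \mu(h,w)\le m\}.
\end{gather*}
Thus $H_{m,d}(P)\le F(0,0)=\log\sigma$ and $H_{m,0}(P)=\min_{h\le m}F(h,0)$. If $m\ge\sigma^{1/\lambda}$, then $\log\sigma\le\lambda\log(1/p_i)$ for all $i>m$. Since $r\log(1/r)<0.54$, this gives $H_{m,0}(P)\le\lambda H(P)+0.54$.

\begin{lemma}\label{lem:facts}
We have $h\le\mu(h,w)\le h+w$, and increasing $h$ or $w$ by one increases $\mu$ by an amount in $[0,1]$. If $h\le h'$ and $w\le w'$, and $x'_i$ corresponds to $(h',w')$, then
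\[
F(h,w)-F(h',w')\ge\sum_ip_i(x_i-x'_i)\log\frac{\sigma p_i}{e}.
\]
\end{lemma}
\begin{proof}
By~\eqref{eq:z}, $\mu(h,w)-h$ is the expected number of characters $i>h$ that occur at least twice in $w+1$ samples. This gives the claims about $\mu$. The inequality holds because $x_i\ge x_i'$ and the derivative of $r\log(\sigma/r)$ is at least $\log(\sigma/e)$ on $(0,1]$.
\end{proof}

We use two standard counting bounds. A set of at most $j$ characters can be stored in $j\log(e\sigma/j)+1$ bits. A list of $O(m)$ nonnegative integers with sum at most $m\log^{O(1)}\sigma$ can be stored in $O(m\log\log\sigma)$ bits.

\section{Adaptive coding}\label{sec:adaptive}

Both coders give each position a \emph{description}, from which the decoder recovers the character and updates its state. The state assigns probabilities, with sum at most $1$, to the possible next descriptions. The \emph{cost} of a description is the logarithm of the inverse of its probability.

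We cut the positions into groups of $g=\min(d+1,\lceil\log\sigma\rceil)$. Each group is encoded with a Shannon code for the product of its successive probabilities. The encoding is then longer than the total cost by at most
\begin{equation}\label{eq:round}
n/g+1\le n/(d+1)+n/\log\sigma+1
\end{equation}
bits. Holding a group takes $O(\log^2\sigma)$ bits of memory.

The first coder is \emph{sampled-table coding}. Let $q=1/\lceil\log\sigma\rceil^2$ and $N=m/q^2$. The string is processed in phases of $N$ characters, the last possibly shorter. Each phase starts with $m$ empty slots. A slot can hold a character and a positive counter. To process a character $a$:
\begin{itemize}
\item if $a$ is in slot $j$, we increment its counter and use the letter $j$; this is a \emph{hit};
\item otherwise we toss a coin that shows heads with probability $q$, and on tails use the letter \textsc{miss};
\item on heads we use the letter \textsc{admit}, and put $a$ in an empty slot with counter $1$;
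\item finally, while no slot is empty, we decrement all counters and empty the slots whose counters reach $0$; each such round is a \emph{tick}.
\end{itemize}
The description is the letter, together with $a$ unless it is a hit. A letter used $c$ times among the preceding $t$ letters of the phase has probability $(c+1)/(t+m+2)$. An accompanying character has probability $1/\sigma$. The decoder can follow all the updates without seeing the coins.

The second coder is \emph{lookahead coding}. Let $u=1/\lceil m\log\sigma\rceil$. A \emph{setting} consists of:
\begin{itemize}
\item a set $C$ of permanent characters and a capacity $k$, with $|C|+k\le(1+3\eps/4)m$;
\item a window length $v\le m\log^3\sigma$ with $v+g-1\le d$, where $k=0$ if $v=0$;
\item weights $\omega(a)$ for $a\in C$, $\omega_0$ and $\omega_1$, which are positive multiples of $u$ with sum at most $2$.
\end{itemize}
The decoder keeps a \emph{pool} of at most $k$ further characters, initially empty. When a character occurs, it is first removed from the pool if it is there. The occurrence is then \emph{marked} if the character is not in $C$, it occurs again within the next $v$ positions, and the pool has room. A marked character is put in the pool.

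The description is the character and one bit saying whether it is marked. A character has weight $\omega(a)$ if it is in $C$, weight $1/v$ if it was in the pool, and weight $\omega_0/\sigma$ otherwise. Its probability is its weight divided by
\[
D=\sum_{a\in C}\omega(a)+k/v+\omega_0,
\]
where $k/v=0$ if $v=0$. A mark has probability $\omega_1/(1+\omega_1)$.

The encoder begins by sending $\lfloor\sqrt n\rfloor$ characters verbatim, each with a bit saying whether this stage continues. From their frequencies it chooses a setting, as explained in the proof of Theorem~\ref{thm:look}. It sends the setting and uses it for the rest of the string.

\begin{lemma}\label{lem:memory}
Both coders have delay $d$. In sampled-table coding, the encoder is one-pass and each side uses $mL+O(m\log\log\sigma)$ bits. In lookahead coding, the decoder uses at most $(1+\eps)mL$ bits.
\end{lemma}
\begin{proof}
The codeword of a group that starts at position $t$ depends on the input up to position $t+g-1$ for the first coder, and up to $t+g-1+v$ for the second.

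In the first coder, renumbering the slots together with their letter counts does not change any cost. We therefore keep the occupied slots first, sorted by character. The state is then a set of at most $m$ characters, $O(m)$ integers with sum $O(N)$, and a group.

The second decoder stores a set of at most $(1+3\eps/4)m$ characters, with one bit each to distinguish $C$ from the pool. It also stores $v$, $k$, the weights as integer multiples of $u$, and a group. The counting bounds of Section~\ref{sec:prelim} give both claims.
\end{proof}

\section{Analysis}\label{sec:analysis}

We first bound the length of sampled-table coding, with no assumption on the input.

\begin{theorem}\label{thm:prefix}
For every $d$ and every fixed string $s$, sampled-table coding has expected length at most
\[
\Bigl(H_{m,0}(P_s)+\frac1{d+1}\Bigr)n+O\Bigl(\frac n{\log\sigma}+m\log^3\sigma\Bigr).
\]
It has delay $d$ and uses $mL+O(m\log\log\sigma)$ bits on each side.
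\end{theorem}
\begin{proof}
Choose $h\le m$ minimizing $F(h,0)$ for $P_s$. Let $C$ consist of the $h$ most frequent characters, and let $r=1-P_s(C)$. Charge $\log(1/P_s(a))$ for each occurrence of $a\in C$, and $\log(\sigma/r)$ for every other position. The charges sum to $nH_{m,0}(P_s)$. We show that the expected cost of a phase exceeds its charges by $O(m\log^3\sigma)$. There are at most $n/N+1$ phases, so the theorem then follows from~\eqref{eq:round} and Lemma~\ref{lem:memory}.

Consider one phase, and ignore the renumbering of slots. Let $f_a$ be the number of occurrences of $a$ in it and $\theta$ the number of ticks. Let $A_j$ be the number of admissions to slot $j$, and $A=\sum_jA_j$. Then $\E A\le qN=m/q$. Every slot is occupied at every tick, so
\begin{equation}\label{eq:hits}
\text{hits in slot }j=\theta+(\text{final counter of slot }j)-A_j,
\end{equation}
where an empty slot has counter $0$.

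Toss a coin for every position in advance. A \emph{schedule} lists the positions after which ticks happen, with multiplicity. Each tick removes $m$ units from the counters, so $\theta\le N/m$. Hence there are at most $(N+1)^{N/m}=2^{O(\log^5\sigma)}$ schedules.

Fix a schedule and $a\in C$. Imagine a stack on which every occurrence of $a$ is pushed, and which is popped at every tick unless it is empty. Call an occurrence \emph{lasting} if it is never popped. Let $U_a$ count the lasting occurrences before the first lasting occurrence whose coin shows heads, or all of them if there is none. Put $U=\sum_{a\in C}U_a$.

For a fixed schedule, $U$ is stochastically dominated by the number of tails before the $m$th head in a sequence of independent tosses. By Chernoff's bound, $U\ge2m/q$ with probability at most $e^{-m/4}$. A union bound over the schedules, together with $U\le N$, gives $\E U=O(m/q)$ for the schedule that actually occurs.

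In that schedule $a$ has at least $f_a-\theta$ lasting occurrences. Suppose one of them shows heads. From then on, the counter of $a$ is at least the number of stack entries from that occurrence upwards. Indeed, this is true initially, both numbers rise with each occurrence and fall with each tick, and the second never reaches $0$. So the final counter of $a$, taken as $0$ if $a$ is absent, is at least $f_a-\theta-U_a$.

Assign distinct slots $j(a)$ to the characters of $C$, giving each character present at the end its own slot. By~\eqref{eq:hits}, slot $j(a)$ has at least $f_a-U_a-A_{j(a)}$ hits.

Let the phase have length $N'\le N$. The product of its letter probabilities is the inverse of $\binom{N'+m+1}{m+1}$ times the multinomial coefficient of the letter counts. So the letters cost at most $\log\binom{N+m+1}{m+1}=O(m\log\log\sigma)$ more than under any fixed distribution, even one chosen afterwards. We choose the distribution proportional to these weights:
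\begin{itemize}
\item $r+q$ for \textsc{miss}, and $q$ for \textsc{admit};
\item $P_s(a)+(r+q)/\sigma$ for slot $j(a)$, and $(r+q)/\sigma$ for each other slot.
\end{itemize}
They sum to $1+O(q)$, so normalizing costs $O(qN)$ in total. Before normalizing, a miss with its character costs $c_0=\log(\sigma/(r+q))$, and an admission costs $c_0+O(\log\sigma)$. A hit in slot $j$ costs $c_0-\Delta_j$, where $0\le\Delta_j=O(\log\sigma)$. The cost of the phase is therefore at most
\[
N'c_0-\sum_{a\in C}f_a\Delta_{j(a)}+O\bigl((U+A)\log\sigma+m/q\bigr).
\]
The first two terms together are at most the charges. The last has expectation $O(m\log^3\sigma)$.
\end{proof}

\begin{theorem}\label{thm:look}
Let $s$ be drawn from any memoryless source, with distribution $P$. As $n\to\infty$, the upper limit of the expected length per character of lookahead coding is at most
\[
H_{m,d}(P)+\frac1{d+1}+o(1).
\]
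The coder does not depend on $P$, has delay $d$, and uses at most $(1+\eps)mL$ bits of decoder memory.
\end{theorem}
\begin{proof}
Fix a setting, and compare the real pool with an \emph{ideal} pool that always has room. We use the same weights and the same $D$ for both. The real pool is a subset of the ideal one. A mark is refused only when the ideal pool exceeds size $k$, and a refusal changes the total cost by $O(\log\sigma)$. Apart from boundary effects, the expected cost per position is thus at most
\begin{equation}\label{eq:poly}
\E[\text{ideal cost of a position}]+c\log\sigma\cdot\Pr[\text{ideal pool size}>k]
\end{equation}
for a fixed constant $c$. Both terms depend only on $2v+1$ consecutive characters, so~\eqref{eq:poly} is a polynomial in the characters' probabilities.

The encoder chooses the setting that minimizes this polynomial at the observed frequencies. There are finitely many settings, and the frequencies converge as $n\to\infty$. By~\eqref{eq:round}, it is enough to show the following: for every $(h,w)$ with $w\le d$ and $\mu(h,w)\le m$, some setting makes~\eqref{eq:poly} at most $F(h,w)+o(1)$.

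We first enlarge the permanent set, so that the saving pays for the marks. Let $x_i,z_i$ correspond to $(h,w)$. Choose a constant $K\ge1$ with $(1+K)e^{-K}\le\eps/5$. Then $wp_i\ge K$ implies $z_i\ge1/(1+\eps/4)$. Put
\begin{gather*}
h_1=\max\bigl(h,|\{i:wp_i\ge K\}|\bigr),\qquad h'=h_1+\lceil\eps m/4\rceil,\\
\tau=p_{h'}=O(1/m),\qquad \eta=\sum_{i>h'}p_i(1-x_i).
\end{gather*}
Then $\mu(h',w)\le(1+\eps/2)m+1$. For $i>\max(h_1,1)$ we have $p_i\le1/2$ and $wp_i<K$. Hence $x_i\ge4^{-K}$ and, by~\eqref{eq:z}, $z_i=\Omega((wp_i)^2)$. Since $1-x_i\le wp_i$, it follows that
\begin{equation}\label{eq:eta}
w\eta=O(m),\qquad\eta\le w\tau,\qquad\text{and so}\qquad\eta^2=O(m\tau).
\end{equation}
By Lemma~\ref{lem:facts},
\[
F(h,w)-F(h',w)\ge\sum_{h<i\le h'}p_ix_i\log(\sigma p_i/e).
\]
Every term is at least $-2/\sigma$. If $\eta\ge(\log\sigma)^{-1/3}$, then by~\eqref{eq:eta} the terms with $i>\max(h_1,1)$ sum to $\Omega(m\tau L)=\Omega(\log^{1/3}\sigma)$, which exceeds any constant. Otherwise $\eta\log(e/\eta)=o(1)$. In either case, for any constant $c'$,
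\begin{equation}\label{eq:absorb}
F(h',w)+c'\eta\log(e/\eta)\le F(h,w)+o(1).
\end{equation}

Next we choose the window. If $\eta\le1/\log^2\sigma$, let $v=0$. Otherwise~\eqref{eq:eta} places $w$ between $\Omega(m/\log^2\sigma)$ and $O(m\log^2\sigma)$, and we let $v=w-g$. Passing from $(h',w)$ to $(h',v)$ increases $r$ by some $\delta\le\max(1/\log^2\sigma,g\tau)$. So it increases $F$ by at most $\delta\log(\sigma/\delta)=o(1)$. Let $r'$ and $\eta'\le\eta$ be the values of $r$ and $\eta$ for $(h',v)$.

Let $C$ be the $h'$ most probable characters. Obtain $\omega(a)$, $\omega_0$ and $\omega_1$ by rounding $P(a)$, $r'$ and $\eta'$ up to positive multiples of $u$. If $v>0$, let $k=\lceil\mu(h',v)-h'+m^{2/3}\rceil$. These choices form a setting.

If $v>0$, the ideal pool has expected size $\mu(h',v)-h'$, which is at most $v\eta'$ by~\eqref{eq:z}. Its size depends on $2v$ independent characters, each of which can change it by at most $2$. By the Efron--Stein inequality its variance is $O(v)$. Chebyshev's inequality now shows that the second term of~\eqref{eq:poly} is $O(vm^{-4/3}\log\sigma)=o(1)$. If $v=0$, that term is zero.

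In both cases $k/v\le\eta'+o(1)$. Since $P(C)+\eta'+r'=1$, we get $D\le1+o(1)$. Up to $o(1)$, the costs are as follows. A permanent character $i$ costs at most $\log(1/p_i)$. A pool character $i$ costs $\log v\le\log(1/p_i)+\log K$, and these occur with total probability $\eta'$. Any other character costs at most $\log(\sigma/r')$. A position is marked with probability $\eta'$, so the mark bit costs $O(\eta'\log(e/\eta'))$ on average. The first term of~\eqref{eq:poly} is therefore at most
\[
F(h',v)+O(\eta\log(e/\eta))+o(1),
\]
and~\eqref{eq:absorb} completes the proof.
\end{proof}

\section{Lower bounds}\label{sec:lower}

The \emph{renamed source} $P$ outputs $X_t=\pi(Y_t)$, where $\pi$ is a uniformly random permutation of the alphabet and $Y_1,Y_2,\dots$ are independent samples from $P$. A lower bound on the expected length for this source also holds for some fixed $\pi$. We may assume that the coder is deterministic, by fixing its random bits.

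Put $\ell=\lceil m\log^2\sigma\rceil$. Given $w$, write $W=(X_1,\dots,X_w)$ and $X=X_{w+1}$. We call a random variable $S$ \emph{blind} if $Y_{w+1}$ is independent of $(S,\pi,Y_1,\dots,Y_w)$. The first lemma limits how much a blind state can help to predict $X$.

\begin{lemma}\label{lem:static}
Let $h\le m$, $w\le\ell$, $\tau=p_{h+1}$ and $\nu=\sum_{i\le h}(1-p_i)^w$. Then
\begin{equation}\label{eq:nostate}
H(X\mid W)\ge F(0,w)-O\bigl((w+1)^{-1/2}+1/\log\sigma\bigr).
\end{equation}
If $S$ is blind and has at most $\sigma^m$ values, then
\begin{multline}\label{eq:state}
H(X\mid S,W)\ge F(h,w)+\tau\bigl(\nu\log(\sigma\tau)-I(S;\pi\mid W)-O(m)\bigr)\\
-O\bigl((h+w+1)^{-1/2}+1/\log\sigma\bigr).
\end{multline}
\end{lemma}
\begin{proof}
Let $V=(W,Y_1,\dots,Y_w)$. Conditioning on $V$ instead of $W$ cannot increase the entropies on the left. Also $I(S;\pi\mid V)\le I(S;\pi\mid W)$, because $V$ is a function of $(W,\pi)$.

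We fix a value of $V$ and condition on it until the final averaging. Let $J$ and $T$ be the sets of indices $i\le h$ and $i>h$, respectively, that are not among $Y_1,\dots,Y_w$. On $J\cup T$, the map $\pi$ is a uniform bijection onto the characters not in $W$. Let $\sigma'=|T|\ge\sigma-2\ell$, and write $\pi_J$ for the restriction of $\pi$ to $J$. We bound both terms of
\[
H(X\mid S)=H(X\mid S,\pi_J)+I(X;\pi_J\mid S).
\]

Given $\pi_J$, all the values $\pi(i)$ with $i\notin T$ are known. For $i\in T$ put $b_i=I(S;\pi(i)\mid\pi_J)$, so that $H(\pi(i)\mid S,\pi_J)=\log\sigma'-b_i$. Blindness and concavity of entropy give
\begin{equation}\label{eq:first}
H(X\mid S,\pi_J)\ge\sum_{i\notin T}p_i\log\frac1{p_i}+P(T)\log\frac{\sigma'}{P(T)}-\sum_{i\in T}p_ib_i .
\end{equation}
Let $b=I(S;\pi\mid\pi_J)\le m\log\sigma$. For any $G\subseteq T$ with $|G|\le\ell$, subadditivity gives
\[
\sum_{i\in G}b_i\le|G|\log\sigma'-H(\pi_G\mid S,\pi_J)\le b+\ell\log\frac{\sigma'}{\sigma'-\ell}\le b+m .
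\]
Cut $T$, in increasing order, into consecutive parts of size $\ell$, the last possibly smaller. The largest probability in the first part is at most $\tau$. In each later part it is at most the average in the preceding part. Hence
\begin{equation}\label{eq:tail}
\sum_{i\in T}p_ib_i\le(\tau+1/\ell)(b+m)\le\tau(b+m)+O(1/\log\sigma).
\end{equation}

For the second term we may assume $\tau>0$. Let $Q$ be the law of $X$ given $S$, and $Q'$ its law given $(S,\pi_J)$. Then
\[
I(X;\pi_J\mid S)=\E\sum_a\Bigl(Q'(a)\log\frac{Q'(a)}{Q(a)}-(Q'(a)-Q(a))\log e\Bigr),
\]
and every summand is nonnegative. If $a=\pi(i)$ with $i\in J$, then $Q'(a)=p_i\ge\tau$. Multiplying that summand by $\tau/p_i\le1$ shows that it is at least $\tau\log(\tau/(eQ(a)))$. Since $Q$ is determined by $S$, Gibbs' inequality gives
\[
\sum_{i\in J}\E\log\frac1{Q(\pi(i))}\ge H(\pi_J\mid S)\ge|J|\log\sigma'-I(S;\pi_J).
\]
Therefore
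\begin{equation}\label{eq:head}
I(X;\pi_J\mid S)\ge\tau\bigl(|J|\log(\sigma\tau)-I(S;\pi_J)-O(m)\bigr).
\end{equation}

Combine \eqref{eq:first}, \eqref{eq:tail} and~\eqref{eq:head}, use $b+I(S;\pi_J)=I(S;\pi)$, and average over $V$. We have $\Pr[i\in T]=x_i$, $\E P(T)=r$ and $\E|J|=\nu$. Replacing $\sigma'$ by $\sigma$ in~\eqref{eq:first} costs $O(\ell/\sigma)$.

It remains to replace $P(T)$ by its mean. The events $i\in T$ are pairwise nonpositively correlated. So the variance $\xi$ of $P(T)$ satisfies
\[
\xi\le\sum_ip_i^2x_i\le\max_ip_ix_i\le\min\bigl(1/(h+1),1/(w+1)\bigr).
\]
If $r>0$, Jensen's inequality gives $\E[P(T)\ln(P(T)/r)]\le r\ln(1+\xi/r^2)\le\sqrt\xi$. If $r=0$ there is nothing to replace. This proves~\eqref{eq:state}. For~\eqref{eq:nostate}, average~\eqref{eq:first} alone, with $h=0$ and $S$ constant, so that every $b_i$ is zero.
\end{proof}

The next lemma combines the two uses of a state: describing the window $W$ and predicting the character after it.

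\begin{lemma}\label{lem:combine}
Let $M\le m(L-4\log\log\sigma)$. There are $w\le\min(d,\ell)$ and $R=H_{m,d}(P)-O(1/\log\sigma)$ such that one of the following holds.
\begin{enumerate}
\item[(i)] We have $w\ge1$, and every $S$ with at most $2^M$ values satisfies $H(W\mid S)\ge wR$.
\item[(ii)] We have $w=d$, and there is $\tau\ge0$ such that every blind $S$ with at most $2^M$ values satisfies
\[
H(X\mid S,W)+\tau H(W\mid S)\ge(1+\tau w)R .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $w$ be the largest integer at most $\min(d,\ell)$ with $\mu(0,w)\le m$. If $w<d$, let $h=0$. If $w=d$, let $h$ be largest with $\mu(h,w)\le m$. Let $F,\mu,x_i,z_i,\tau,\nu$ correspond to $(h,w)$. Then $h\le m$ and $F\ge H_{m,d}(P)$.

The chain rule, inequality~\eqref{eq:nostate} and Lemma~\ref{lem:facts} give
\begin{align*}
H(W)&\ge\sum_{j=0}^{w-1}F(0,j)-O(\sqrt w+w/\log\sigma)\\
&\ge wF+\sum_iy_i\log(\sigma p_i/e)-O(m+w/\log\sigma),
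\end{align*}
where
\[
y_i=\sum_{j=0}^{w-1}p_i\bigl((1-p_i)^j-x_i\bigr)=1-(1-p_i)^w-wp_ix_i .
\]
For $i>h$ we have $y_i=z_i\le(wp_i)^2$. For $i\le h$ we have $y_i=1-(1-p_i)^w\le wp_i$. In particular, $\sum_iy_i=\mu-\nu$.

Put $\rho=1/(m\log^3\sigma)$ and $L'=\log(\sigma\rho/e)=L-3\log\log\sigma-\log e$. For every $p>0$,
\begin{equation}\label{eq:rho}
\log(\sigma p/e)=L'-\log(\rho/p)\ge L'-\rho/p .
\end{equation}
The bounds on $y_i$ give $\sum_{p_i>0}y_i\rho/p_i\le(w^2+hw)\rho=O(w/\log\sigma)$. Hence
\begin{equation}\label{eq:window}
H(W)\ge wF+(\mu-\nu)L'-O(m+w/\log\sigma).
\end{equation}
Note that if $\mu\ge m-1$, then $\mu L'-M\ge m\log\log\sigma-O(m)$, which exceeds any $O(m)$ term.

Suppose $w<d$, so that $\nu=0$. Either $w=\ell$, and then $(M+m)/w=O(1/\log\sigma)$, or $w\ge\mu\ge m-1$ by maximality and Lemma~\ref{lem:facts}. In both cases~\eqref{eq:window} gives
\[
H(W\mid S)\ge H(W)-M\ge w\bigl(F-O(1/\log\sigma)\bigr),
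\]
which is (i).

Suppose $w=d$. By maximality, $h+w\ge\mu\ge m-1$. By~\eqref{eq:rho}, $\tau\nu\log(\sigma\tau)\ge\tau\nu L'-m\rho$. We also have $H(W\mid S)=H(W)-I(S;W)$ and
\[
I(S;W)+I(S;\pi\mid W)\le H(S)\le M .
\]
Adding $\tau$ times~\eqref{eq:window} to~\eqref{eq:state}, the terms containing $\nu$ cancel, and we obtain
\begin{multline*}
H(X\mid S,W)+\tau H(W\mid S)\\
\ge(1+\tau w)\bigl(F-O(1/\log\sigma)\bigr)+\tau\bigl(\mu L'-M-O(m)\bigr).
\end{multline*}
The last term is nonnegative, which gives (ii).
\end{proof}

\begin{theorem}\label{thm:dec}
Suppose a coder has delay $d$ and its decoder uses at most $m(L-4\log\log\sigma)$ bits. For every $P$ and $n$, its expected length on the renamed source $P$ is at least
\[
nH_{m,d}(P)-O\Bigl(\frac n{\log\sigma}+m\log^3\sigma\Bigr).
\]
\end{theorem}
\begin{proof}
Take $w$ and $R\le\log\sigma$ from Lemma~\ref{lem:combine}. The claim is trivial unless $n>w$. Let $\Lambda$ be the expected length, and put $c_t=H(Z_t\mid S_{t-1})$. By prefix-freeness, $\sum_tc_t\le\Lambda$. Write $W_t=(X_{t+1},\dots,X_{t+w})$. The sums over $t$ below range over $0\le t<n-w$.

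The state $S_t$ and the strings $Z_{t+1},\dots,Z_{t+w}$ determine $W_t$. So $H(W_t\mid S_t)\le c_{t+1}+\dots+c_{t+w}$, and
\begin{equation}\label{eq:block}
\sum_tH(W_t\mid S_t)\le w\Lambda .
\end{equation}
Similarly, $S_t$ and $Z_{t+1}$ determine $X_{t+1}$ and $S_{t+1}$. Therefore
\begin{align*}
H(W_t\mid S_t)+H(X_{t+w+1}\mid S_t,W_t)&=H(X_{t+1},W_{t+1}\mid S_t)\\
&\le c_{t+1}+H(W_{t+1}\mid S_{t+1}).
\end{align*}
This telescopes to
\begin{equation}\label{eq:fresh}
\sum_tH(X_{t+w+1}\mid S_t,W_t)\le\Lambda+w\log\sigma .
\end{equation}

The source is stationary, so Lemma~\ref{lem:combine} applies to each window $W_t$. In case (i), inequality~\eqref{eq:block} gives $\Lambda\ge(n-w)R$. In case (ii), $w=d$ and $S_t$ is a function of $X_1,\dots,X_{t+w}$, so it is blind. Adding $\tau$ times~\eqref{eq:block} to~\eqref{eq:fresh} gives
\[
(1+\tau w)\Lambda+w\log\sigma\ge(1+\tau w)(n-w)R .
\]
In both cases $\Lambda\ge nR-2\ell\log\sigma$.
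\end{proof}

Delay gives no such advantage when the encoder itself has little memory. The first step of the next proof is in the spirit of Ziv and Lempel's bound for finite-state encoders~\cite{ZL78}.

\begin{theorem}\label{thm:enc}
Suppose a one-pass encoder uses at most $m(L-4\log\log\sigma)$ bits and is lossless on all strings of length $n$. Whatever the delay and the decoder, its expected length on the renamed source $P$ is at least
\[
nH_{m,0}(P)-O(n/\log\sigma)-\log(n\log\sigma+1).
\]
\end{theorem}
\begin{proof}
Now let $S_t$ be the encoder's state after step $t$. Generate another input $X'$ as follows. When the encoder is in state $\alpha$ before step $t$, draw $X'_t$ from the law of $X_t$ given $S_{t-1}=\alpha$. By induction, the pair consisting of the state and the next character has the same law under both inputs at every step. So the expected lengths are equal, and $H(X')=\sum_tH(X_t\mid S_{t-1})$.

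The $\sigma^n$ encodings $\kappa$ are distinct binary strings. The sum of $2^{-|\kappa|}$ over them is largest when they are the shortest strings, so it is at most $n\log\sigma+1$. By Gibbs' inequality, the expected length is at least $H(X')-\log(n\log\sigma+1)$.

Finally, apply Lemma~\ref{lem:combine} with $d=0$. Then $w=0$, so case (ii) holds, and $S_{t-1}$ is blind for $X_t$. Hence $H(X_t\mid S_{t-1})\ge H_{m,0}(P)-O(1/\log\sigma)$ for every $t$.
\end{proof}

\begin{corollary}\label{cor:uniform}
Let $P$ be uniform on $2m$ characters, and let $\beta\approx0.187$ be the root in $(0,1)$ of $\beta(1-\ln\beta)=1/2$. With $mL$ bits of decoder memory and delay $d$, the optimal asymptotic rate for the renamed source $P$ is
\[
H(P)+\Bigl(\max\Bigl\{\frac m{2m+d},\,\beta\Bigr\}+o(1)\Bigr)L .
\]
\end{corollary}
\begin{proof}
For $h\le2m$ the definitions give $r=(2m-\mu)/(2m+w)$ and $F=H(P)+rL+O(1)$. We have $\mu(0,w)\le m$ exactly when
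\[
\Bigl(1+\frac w{2m}\Bigr)\Bigl(1-\frac1{2m}\Bigr)^w\ge\frac12,
\]
that is, when $w\le(\ln(1/\beta)+o(1))\,2m$. For each such $w$, a suitable $h$ brings $\mu$ within $1$ of $m$. So the least feasible $r$ is $\max\{m/(2m+d),\beta\}+o(1)$. Replacing the bound $m$ on $\mu$ by $(1\pm\eps)m$ changes this value by $O(\eps)$. Apply Theorems~\ref{thm:look} and~\ref{thm:dec} with these bounds and a slightly smaller $\gamma$, and let $\eps$ tend to $0$.
\end{proof}

\section{Summary}

For memoryless sources, and memory between two fixed powers of $\sigma$ below the first, we have found the optimal error-free rate as a function of the distribution, the decoder's memory and the delay. The bounds meet to within a factor $1+\eps$ in memory and $1/(d+1)+o(1)$ bits per character. The optimum combines a partition of the alphabet with a window that looks forward. When the encoder is as small as the decoder, the partition alone is optimal, and its rate can be matched adaptively, in expectation, on every sufficiently long string.

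Three questions remain. We do not know the optimal rate when the encoder's memory is a fixed multiple, greater than one, of the decoder's. We do not know the corresponding formula for higher-order sources. We also leave open whether the optimal leading constant in the memory can be combined with constant time per character.

\end{document}
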